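# A Short Proof of Reif's Bounds for Sparse Diagonally Dominant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A$ be a symmetric, nonsingular, diagonally dominant $n\times n$ matrix, and let $\pi=\log(2\kappa(A)/\epsilon)$. Reif (1998) bounded the arithmetic work needed to find $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$ for four classes of sparse matrices. We prove the following bounds, each at least as strong as his. When the nonzero off-diagonal entries have magnitudes within a constant factor of one another:

1. the work is $O(n\pi)$ if the sparsity graph is a grid of constant dimension;
2. the work is $O(n\pi)$ if $A$ is weakly stochastic, its sparse graph and the signs of its entries are fixed in advance, and precomputation on them is free.

When the entries are unrestricted:

3. the work is $O(n^{3/2}\pi)$ if $A$ has $O(n)$ nonzeros, and the expected work is $O(n^{2\omega/(\omega+1)}\pi)$ for any matrix multiplication exponent $2<\omega\le3$;
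4. the work is $n\,2^{O(\sqrt{\log n})}\pi$ if the sparsity graph excludes a fixed minor.

The main result is (4). Its algorithm is deterministic and consists of two passes of the greedy algorithm, a contraction, and Chebyshev iteration. The only graph theorem it needs is that graphs with an excluded minor are sparse.

**Keywords**—Linear systems, Diagonal dominance, Preconditioners, Greedy bases, Graph minors.

## 1. INTRODUCTION

An *$\epsilon$-solution* of $Ax=b$, for $0<\epsilon<1$, is a vector $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$. We give a short proof of the main theorem of Reif [1], which computes one in almost linear work when $A$ is diagonally dominant and its graph excludes a fixed minor. We then obtain the other bounds of [1] from the same lemmas. Exact arithmetic operations and comparisons have unit cost, and logarithms are to base 2.

### 1.1. Diagonally Dominant Matrices

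A symmetric matrix $A$ is *diagonally dominant* (DD) if $|A_{uu}|\ge\sum_{v\ne u}|A_{uv}|$ for every $u$. Throughout, $A$ is symmetric, nonsingular and DD. As in [1], we take its diagonal to be positive. Section 7.2 removes this assumption from the work bounds.

The *sparsity graph* $G(A)$ has node set $V=\{1,\dots,n\}$ and an edge $uv$ whenever $u\ne v$ and $A_{uv}\neq0$. Writing $1_u$ for a coordinate vector, we have

$$A=\sum_{e=1}^m w_e\,a_ea_e^\top,\qquad w_e>0,\qquad a_e=1_u\ \text{ or }\ a_e=1_u\pm1_v .$$

Here each edge contributes one summand, of weight $|A_{uv}|$, and each row with strict dominance contributes one, whose weight is the excess. We call the summands *terms*, and the one or two nodes of a term its *ends*. Conversely, every sum of terms is DD and positive semidefinite. Hence $A$ is positive definite and $m\ge n$. It is *sparse* if $m=O(n)$.

### 1.2. Norms and Condition

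Put $\|x\|_A^2=x^\top Ax$, $\kappa(A)=\|A\|\|A^{-1}\|$ and $\pi=\log(2\kappa(A)/\epsilon)$. The factor 2 only ensures $\pi\ge1$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite.

A *preconditioner* is a positive definite $M$, given by a procedure for multiplying vectors by it. Its *condition number* is the ratio of the extreme eigenvalues of $MA$. It is a *$\delta$-inverse* of $A$ if

$$(1-\delta)A^{-1}\preceq M\preceq(1+\delta)A^{-1}.$$

For $U\subseteq V$, vectors and matrices indexed by $U$ are extended by zeros when necessary.

### 1.3. Forbidden Minors

A *minor* of a graph is obtained by deleting nodes and edges and contracting edges. By Mader's theorem [2], the simple graphs that exclude a fixed minor have bounded average degree. So there is a constant $c$ such that $m\le cn$ for every matrix whose graph excludes that minor.

### 1.4. Our Results and Previous Work

OUR METHODS. We select a basis among the vectors $a_e$ greedily by weight and mark $O(m/k)$ nodes that cut it into small pieces. We then delete the marked coordinates and run the greedy algorithm again. The second basis is contained in the first, so its pieces are still small. It preconditions the unmarked block of $A$, and its null space defines a smaller system whose graph is a minor of $G(A)$.

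The results are stated in Section 4 and numbered as in [1]. The main theorem is Theorem 4.4 with Corollary 4.4. Its whole proof is in Sections 2, 3 and 5.2.

COMPARISON WITH PREVIOUS WORK. The proof in [1] uses a degree reduction, a doubling of the matrix to remove signs, support mappings into an augmented tree, nested dissection at the last level, and an error analysis across all levels. Our proof of the main theorem needs none of these.

Later solvers are faster than (3) and (4), but use more machinery. Spielman and Teng [3] use low-stretch spanning trees, even for planar graphs. Koutis and Miller [4] reach linear work for planar Laplacians by means of separator decompositions. The simplest nearly linear solvers known to us are those of Kelner, Orecchia, Sidford and Zhu [5] and of Kyng and Sachdeva [6]. The first needs a low-stretch tree and a data structure for updating its paths. The second needs a matrix martingale inequality. Our aim is a more elementary proof of Reif's theorem, and we do not compete with these solvers in speed.

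Several ingredients are borrowed.

- Preconditioning by a maximum spanning tree cut into pieces is due to Vaidya [7]. Boman, Chen, Hendrickson and Toledo [8] analyzed its extension to signed matrices by maximum-weight bases, and Lemma 3.1 is essentially theirs.
- Forests rooted at marked nodes are used for cuts and flows by Mądry [9]. For unsigned graphs, the two passes of Section 3 have a close counterpart in a flow routing construction of Vaughn [10, Section 5.3].
- Section 2 is standard. It combines subspace correction [11] with recursive Chebyshev iteration of fixed degree [12,13,3].
- Aggregation methods with proven convergence appear in [14,15].

What we add is the use of the second greedy basis as both the fine solver and the definition of the coarse system, for arbitrary weights, signs and degrees at once.

### 1.5. Organization

Section 2 treats the iterations and Section 3 the greedy construction. Section 4 states the results and treats bounded entries. Section 5 gives the proofs for unrestricted entries, and Section 6 concludes. The Appendix covers fixed matrices and negative diagonal entries.

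## 2. ITERATIVE METHODS

### 2.1. Approximate Inverses

PROPOSITION 2.1. *Given a $\frac12$-inverse $Z$ of $A$, an $\epsilon$-solution is found with $O(\pi)$ products by $Z$ and $A$.*

PROOF. Start at $x=0$ and repeat $x\leftarrow x+Z(b-Ax)$ until the residual is small enough. Each step at least halves $\|x-A^{-1}b\|_A$. After $j$ steps,

$$\|Ax-b\|^2\le\|A\|\,4^{-j}\,b^\top A^{-1}b\le4^{-j}\kappa(A)\|b\|^2. \qquad∎$$

LEMMA 2.1. *If $\alpha A^{-1}\preceq M\preceq\beta A^{-1}$ with $0<\alpha<\beta$, then $A$ has a $\frac13$-inverse that is applied with $j=\lceil\sqrt{\beta/\alpha}\,\rceil$ products by $M$ and $A$.*

PROOF. Let $T_j$ be the Chebyshev polynomial, and put

$$q(\lambda)=T_j\Big(\frac{\beta+\alpha-2\lambda}{\beta-\alpha}\Big)\Big/\,T_j\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big).$$

Since $T_j(1+t)\ge1+j^2t$ for $t\ge0$, the denominator is at least 3. So $q(0)=1$ and $|q|\le\frac13$ on $[\alpha,\beta]$. The matrix $Z=(I-q(MA))A^{-1}$ is a polynomial in $MA$ times $M$, hence symmetric. The eigenvalues of $ZA$ lie in $[\frac23,\frac43]$. The three-term recurrence for $T_j$ applies $Z$ at the stated cost. ∎

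### 2.2. Two-Level Preconditioners

Let $S$ be a positive definite matrix indexed by $U\subseteq V$. Let $P$ have $n$ rows and independent columns, possibly none. For $K\ge1$, call $(P,S)$ a *$K$-splitting* of $A$ if

(a) $\|z\|_A\le\|z\|_S$ for all $z\in\mathbb R^U$, and

(b) every $x$ can be written as $Py+z$ with $z\in\mathbb R^U$ and $\|z\|_S^2\le K\|x\|_A^2$.

The *coarse matrix* is $A_c=P^\top AP$.

LEMMA 2.2. *If $(P,S)$ is a $K$-splitting and $Z_c$ is a $\frac12$-inverse of $A_c$, then $M=S^{-1}+PZ_cP^\top$ satisfies*

$$\tfrac1{9K}A^{-1}\preceq M\preceq\tfrac52A^{-1}.$$

*Hence $A$ has a $\frac13$-inverse that is applied with $O(\sqrt K)$ products by $A$, $S^{-1}$, $P$, $P^\top$ and $Z_c$.*

PROOF. We have $b^\top A^{-1}b=\max_x(2b^\top x-\|x\|_A^2)$. Restricting $x$ to $\mathbb R^U$ and using (a) gives $S^{-1}\preceq A^{-1}$. Restricting $x$ to the range of $P$ gives $PA_c^{-1}P^\top\preceq A^{-1}$. The upper bound follows.

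For the lower bound, split $x=A^{-1}b$ as in (b). Then

$$y^\top Z_c^{-1}y\le2\|Py\|_A^2\le4\|x\|_A^2+4\|z\|_A^2\le8K\|x\|_A^2 .$$

By Cauchy–Schwarz,

$$\|x\|_A^4=(b^\top z+b^\top Py)^2\le(b^\top Mb)\,\big(\|z\|_S^2+y^\top Z_c^{-1}y\big)\le9K\,(b^\top Mb)\,\|x\|_A^2 .$$

Since $\|x\|_A^2=b^\top A^{-1}b$, this is the lower bound. Now apply Lemma 2.1. ∎

The lemma takes a $\frac12$-inverse and returns a $\frac13$-inverse, so errors do not accumulate in a recursion.

## 3. BOUNDING PRECONDITIONER CONDITION BY GREEDY BASES

Number the terms so that $w_1\ge\dots\ge w_m$. For $U\subseteq V$, let $a_e^U$ be the restriction of $a_e$ to $U$. The *greedy basis* is

$$F(U)=\{e:\ a_e^U\notin\operatorname{span}(a_1^U,\dots,a_{e-1}^U)\}.$$

As $A$ is nonsingular, the vectors $a_f^U$ with $f\in F(U)$ form a basis of $\mathbb R^U$. Two properties are immediate.

(G1) $F(U)\subseteq F(V)$, because a linear relation survives restriction.

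(G2) The expansion of $a_e^U$ in this basis uses only terms $f$ with $w_f\ge w_e$.

The terms of $F(U)$ with two ends in $U$ form a graph on $U$. We call its connected components *pieces*. Each basis vector is supported in one piece. Let $F_C$ be the set of terms of $F(U)$ that belong in this way to the piece $C$.

LEMMA 3.1. *$F_C$ consists of a spanning tree of $C$ and one extra term. For $v\in C$, the vector $1_v$ is a combination of the $a_f^U$, $f\in F_C$, with coefficients of magnitude at most 1.*

PROOF. These vectors form a basis of $\mathbb R^C$, so there are $|C|$ of them, and they connect $C$. This gives the first claim.

Change signs of coordinates and of vectors so that each tree term is a difference of two coordinate vectors. Then every $1_v-1_u$ is a signed sum along a tree path. By independence, the extra term is now $1_u$ or $1_u+1_{u'}$, up to sign. Accordingly,

$$1_v=(1_v-1_u)+1_u\quad\text{or}\quad 1_v=\tfrac12\big[(1_v-1_u)+(1_v-1_{u'})+(1_u+1_{u'})\big].\qquad∎$$

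The *degree* of a node is the number of terms with an end there. The *volume* of a set of nodes is the sum of their degrees.

**Input:** $A$ and a number $k\ge1$.

[1] Compute $F(V)$. Discard the extra term of each piece, and root the remaining trees.

[2] Visit the nodes, children before parents. The *load* of a node is its degree plus the loads of its unmarked children. Mark the node if its load is at least $k$.

[3] Let $R$ be the set of marked nodes and $U=V\setminus R$. Compute $F(U)$.

LEMMA 3.2. *We have $|R|\le2m/k$, and $A$ has a $32k^2$-splitting $(P,S)$ with $S$ indexed by $U$, such that:*

(i) *the columns of $P$ are indexed by $R$, and $Py$ agrees with $y$ on $R$;*

(ii) *$A_c$ is DD and positive definite, and $G(A_c)$ is a minor of $G(A)$;*

(iii) *the construction takes $O(m\log 2m)$ work, and products by $P$, $P^\top$ and $S^{-1}$ take $O(n)$.*

PROOF. *The pieces are small.* The loads of the marked nodes are volumes of disjoint sets, so $k|R|\le2m$. Delete $R$ from the trees of step [1]. The volume of each remaining subtree is the load of its top node, which is less than $k$. Restoring the one extra term of a tree joins at most two subtrees. By (G1), every piece $C$ of $F(U)$ therefore has volume less than $2k$. In particular $|F_C|=|C|<2k$, and fewer than $2k$ terms of $A$ have an end in $C$.

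*Condition (a).* Put $E_C(x)=\sum_{f\in F_C}w_f(a_f^\top x)^2$, and define $S$ by

$$\|z\|_S^2=32k^2\sum_CE_C(z),\qquad z\in\mathbb R^U.$$

Expand any $a_e^U$ in the greedy basis. By Lemma 3.1, the expansion has coefficients of magnitude at most 2 and involves only the pieces that contain ends of $e$. So it has fewer than $4k$ terms. By (G2), each has weight at least $w_e$. Cauchy–Schwarz gives

$$w_e(a_e^\top z)^2\le16k\sum_{C\text{ contains an end of }e}E_C(z).$$

Sum over $e$. Each piece occurs fewer than $2k$ times, so $\|z\|_A^2\le\|z\|_S^2$.

*Condition (b).* For $r\in R$, let $V_r$ consist of $r$ and all pieces whose extra term has an end at $r$. The sets $V_r$ are disjoint, and the terms of these pieces form a spanning tree of $V_r$. Let column $r$ of $P$ be the $\pm1$ vector on $V_r$ that equals 1 at $r$ and is orthogonal to the terms of this tree. Then (i) holds.

Moreover $a_f^\top P=0$ for all $f\in F(U)$, since the terms of the remaining pieces have no end in any $V_r$. Given $x$, let $y$ be its restriction to $R$ and put $z=x-Py$. Then $z\in\mathbb R^U$ and $E_C(z)=E_C(x)$ for each $C$. Hence $\|z\|_S^2\le32k^2\|x\|_A^2$.

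*The coarse matrix.* If $e$ joins distinct sets $V_r$ and $V_{r'}$, then $P^\top a_e=\pm1_r\pm1_{r'}$. Otherwise $P^\top a_e$ has at most one nonzero entry. So $A_c$ is a sum of terms, and its edges arise by contracting the connected sets $V_r$. It is positive definite by (i). This proves (ii).

*Work.* Sort the terms, and scan them while maintaining the components formed by those accepted. On each component, the vectors orthogonal to the accepted terms are either zero alone or the multiples of one $\pm1$ vector, which we store. A new term is accepted exactly when it fails to be orthogonal to some stored vector. Relabelling the smaller component at each merge gives total work $O(m\log 2m)$.

The rest is linear. In particular, each component of $G(S)$ has at most one cycle, so we factor $S$ by eliminating leaves and then cycle nodes. ∎

NOTE. The construction can also be done in $O(m)$ expected work. Join the one-ended terms to a new ground node, and let $G_1$ be the resulting unsigned graph. Let $G_2$ be Gremban's double cover [16]. In it every node $u$ except the ground has copies $u^+,u^-$, a term $1_u-s1_v$ gives the edges $u^+v^{s}$ and $u^-v^{-s}$, and a term $1_u$ joins both copies to the ground. Taking sums and differences of twin edges shows that the rank of $a_1,\dots,a_e$ is the rank of the first $e$ pairs in $G_2$ minus the rank of the first $e$ edges in $G_1$. So $F(V)$ can be read from maximum spanning forests of $G_1$ and $G_2$, with ties broken consistently. The same holds for $F(U)$ after merging $R$ into the ground. These forests take linear expected work [17].

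## 4. ALGORITHMS FOR APPROXIMATE SOLUTION OF SPARSE SYSTEMS

### 4.1. Results for $\mu$-Bounded Matrices

A matrix is *$\mu$-bounded* if the magnitudes of its nonzero off-diagonal entries differ by a factor of at most $\mu$. The signs and the diagonal excess are unrestricted.

THEOREM 4.1. *Fix $d$ and $\mu$. If $A$ is $\mu$-bounded and $G(A)$ is a given $N_1\times\dots\times N_d$ grid, then a $\frac13$-inverse of $A$ can be constructed and applied in $O(n)$ work.*

PROOF. Let $t$ be a large integer constant. Cut side $i$ into $\max(1,\lfloor N_i/t\rfloor)$ intervals, all of length $t$ except the last, which takes what remains. The resulting boxes are the nodes of a smaller grid, on which we recurse.

At each level we keep the matrix as a sum of terms, with at most one per node and one of each sign per grid edge. We maintain the invariant that the total weight on every grid edge lies in $[w,\nu w]$, where $\nu=2^{d-1}\mu$ and $w>0$ depends on the level.

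*The splitting.* Let $\sigma=\prod_i\min(N_i,t)$, computed from the current sides. A box $C$ has between $\sigma$ and $2^d\sigma$ nodes, and has a spanning tree of diameter at most $4dt$. On each tree edge choose the heavier term, whose weight is at least $w/2$. Let $p_C$ be a $\pm1$ vector on $C$ orthogonal to the chosen terms, and let $E_C$ be their contribution to $\|x\|_A^2$.

Take the $p_C$ as the columns of $P$, with $U=V$ and $S=2\operatorname{diag}(A)$. Condition (a) holds term by term. For (b), let $y_C$ be the point nearest to 0 in the interval spanned by the numbers $p_C(u)x_u$, $u\in C$. Put $z=x-Py$. Then, for $u\in C$,

$$z_u^2\le x_u^2\qquad\text{and}\qquad z_u^2\le 8dt\,E_C/w .$$

The second bound is Cauchy–Schwarz along a tree path. Let $g_u\ge0$ be the weight of the one-ended term at $u$. Since $A_{uu}\le g_u+2d\nu w$,

$$\|z\|_S^2\le2\sum_ug_ux_u^2+32d^2\nu\,2^d\,t\sigma\sum_CE_C=O(t\sigma)\,\|x\|_A^2 .$$

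*The invariant.* In $P^\top AP$, a term inside a box vanishes or becomes one-ended, and a term between boxes keeps its weight. After $\ell$ levels, each node represents a block of the original grid. Its $j$th side lies in $[s_j,2s_j)$, where $s_j=\min(N_j,t^\ell)$ for the original $N_j$. Blocks can be adjacent in direction $i$ only if $s_i=t^\ell$. So adjacent blocks are joined by between $f$ and $2^{d-1}f$ original edges, where $f=t^{-\ell}\prod_js_j$. This gives the invariant.

*Work.* If at most one side is at least $t$, the matrix has bandwidth at most $t^{d-1}$, and we factor it in linear work. Otherwise $t^2\le\sigma\le t^d$. By Lemma 2.2, the work of an application satisfies

$$W(n)\le\gamma\sqrt{t\sigma}\,\big(n+W(n')\big),\qquad n'\le n/\sigma,$$

where $\gamma$ depends only on $d$ and $\mu$. For $t\ge4\gamma^2$ we have $\gamma\sqrt{t\sigma}/\sigma\le\frac12$, so $W(n)=O(n)$ by induction. The construction is linear at each level, and the sizes decrease geometrically. ∎

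COROLLARY 4.1. *For such a matrix, an $\epsilon$-solution takes $O(n\pi)$ work.*

This follows from Proposition 2.1. The bound in [1] is $O(n\pi^2)$.

A matrix is *weakly stochastic* if its diagonal entries are 1 and the off-diagonal magnitudes in each row sum to 1. For these, Reif fixes a graph with $s(n)$-separators and a prefactored preconditioner, and states the bound $O((n+s(n)^2)\pi)$.

The signs must be fixed along with the graph. Consider a weakly stochastic matrix on an even cycle whose off-diagonal entries are $-\frac12$, except on one edge, where they are $+\frac12$. Consider also the matrix with all these signs reversed. The all-ones vector gives their quadratic forms the values $2$ and $2n-2$, and the alternating vector gives $2n-2$ and $2$. So no one preconditioner has bounded condition number for both.

A nested dissection factor can have order $n\log n$ nonzeros when $s(n)=\sqrt n$ [18]. We therefore use the following result of Lee, Peng and Spielman [19] in its place. Section 7.1 derives it from Lemma 3.2 and a sparsification theorem.

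THEOREM 4.2. *Every positive definite DD matrix with $m$ terms has a $\frac13$-inverse that is applied in $O(m)$ work, the cost of its construction not being counted.*

COROLLARY 4.2. *Fix $\mu$, a sparse graph and a sign for each edge, and allow free precomputation on these. For a nonsingular, $\mu$-bounded, weakly stochastic $A$ with this graph and these signs, an $\epsilon$-solution takes $O(n\pi)$ work.*

PROOF. The matrix $A$ has no one-ended terms, so $B=\sum_ea_ea_e^\top$ is known in advance. If $w$ is the least weight, then $wB\preceq A\preceq\mu wB$. Apply Lemma 2.1 to $Z/w$, where $Z$ is the $\frac13$-inverse of $B$ from Theorem 4.2. Then apply Proposition 2.1. ∎

The *stochastic* matrices of [1] have all signs negative and are singular. The proof covers them if $b$ is in the range of $A$ and $\kappa(A)$ is the ratio of the extreme nonzero eigenvalues. Set one unknown in each component to zero and iterate on the others. The residual estimate in Proposition 2.1 is unchanged.

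### 4.2. Results for Entries of Unrestricted Magnitude

Let $2<\omega\le3$ be such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ work. Positive definite matrices can then be recognized and inverted within the same bound by recursive block elimination (see [20]).

THEOREM 4.3. *For $1\le r\le m$, the matrix $A$ has a preconditioner of condition number $O((m/r)^2)$ that is constructed in $O(m\log 2m+r^\omega)$ work and applied in $O(m+r^2)$ work.*

COROLLARY 4.3. *If $A$ is sparse, an $\epsilon$-solution takes $O(n^{3/2}\pi)$ work deterministically, or $O(n^{2\omega/(\omega+1)}\pi)$ expected work.*

The exponents are those of [1]: $1.5$ in general, and $1.408$ for $\omega=2.376$.

THEOREM 4.4. *Suppose $G(A)$ excludes a fixed minor. For every $h\ge2$, the matrix $A$ has a preconditioner of condition number $O(h^2)$ that is applied in $O(n^{1+c'/\log h})$ work. It is constructed in $O(n\log 2n)$ work deterministically, or in $O(n)$ expected work. All constants, including $c'$, depend only on the excluded minor.*

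COROLLARY 4.4 (MAIN THEOREM). *If $G(A)$ excludes a fixed minor, an $\epsilon$-solution can be computed deterministically in $n\,2^{O(\sqrt{\log n})}\,\pi$ work.*

NOTE. Put $\pi_1=\pi+\log n$ and $\rho=1-2/\omega$. The bound of [1, Corollary 4.4] is

$$O\Big(n\,\pi_1^{1+o(1)}\,2^{2\sqrt{\rho\log n\,\log\pi_1}}\Big).$$

Since $\log\pi_1\ge\log\log n$, ours is asymptotically smaller. In particular, it is always $n^{1+o(1)}\pi$, and it is $n\pi^{1+o(1)}$ when $\log n=O(\log\pi)$. The choice $h=\pi_1^{\phi(n)}$ gives the tradeoff of [1, Theorem 4.4], with $\phi$ as there.

## 5. PROOFS FOR MATRICES WITH NO MAGNITUDE BOUNDS

### 5.1. The Solver for General Sparse Matrices

PROOF OF THEOREM 4.3. Apply Lemma 3.2 with $k=2m/r$, so that $A_c$ has order at most $r$. Use $Z_c=A_c^{-1}$ in Lemma 2.2. ∎

PROOF OF COROLLARY 4.3. With $r=\sqrt m$, Theorem 4.3 and Lemma 2.1 give a $\frac13$-inverse that is constructed and applied in $O(m^{3/2})$ work. Proposition 2.1 gives the first bound.

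The cost $r^2$ per iteration prevents Theorem 4.3 alone from giving a smaller exponent. For the second bound we thin out $A_c$, using the following sampling theorem [21,22].

> Let $B=\sum_e b_eb_e^\top$ be positive definite of order at most $r$. Draw $q=O(r\log 2r)$ indices independently, with probabilities $p_e$ proportional to $b_e^\top B^{-1}b_e$, and let $\tilde B$ be the sum of the sampled matrices $b_eb_e^\top/(qp_e)$. For a suitable constant in $q$, with probability at least $\frac12$ both $\tilde B-0.9B$ and $1.1B-\tilde B$ are positive definite.

Take $r=n^{2/(\omega+1)}$ and $k=2m/r$, and invert $A_c$. Each sampling probability for the terms of $A_c$ then costs $O(1)$. Sample and test until the two inequalities hold. The expected work is $O(n\log 2n+r^\omega)$.

The resulting DD matrix $\tilde A_c$ has $O(r\log 2r)$ terms. By the first part, it has a $\frac13$-inverse that is constructed and applied in $O((r\log 2r)^{3/2})$ work. This is $O(n)$ because $\omega>2$. That operator is a $\frac12$-inverse of $A_c$, so Lemma 2.2 gives a $\frac13$-inverse of $A$ that is applied in $O(n^2/r)$ work. Finally, $n^2/r=r^\omega=n^{2\omega/(\omega+1)}$. ∎

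### 5.2. The Recursive Solver for Graphs With a Forbidden Minor

PROOF OF THEOREM 4.4. Let $c$ be as in Section 1.3, and put $k=2ch$. Starting from $A_0=A$, let $A_{\ell+1}$ be the coarse matrix that Lemma 3.2 assigns to $A_\ell$. Every $G(A_\ell)$ excludes the same minor. Hence the orders satisfy

$$n_{\ell+1}\le2cn_\ell/k=n_\ell/h,$$

and $A_{L+1}$ is empty for $L=\lfloor\log n/\log h\rfloor$. The construction costs sum geometrically, in both the deterministic and the randomized version.

Working upward from the empty matrix, Lemma 2.2 gives a $\frac13$-inverse $Z_\ell$ of each $A_\ell$. The work $W_\ell$ of applying it satisfies

$$W_\ell\le\gamma h\,(n_\ell+W_{\ell+1}),\qquad W_{L+1}=0,$$

for a constant $\gamma\ge2$. Therefore

$$W_1\le\sum_{\ell=1}^L(\gamma h)^\ell\,\frac n{h^\ell}\le2n\gamma^L\le2n^{1+\log\gamma/\log h}.$$

The required preconditioner is $S^{-1}+PZ_1P^\top$, where $(P,S)$ is the splitting of $A_0$. It has condition number $O(h^2)$ and is applied in $O(n+W_1)$ work. ∎

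PROOF OF COROLLARY 4.4. For $n\ge2$, take $\log h=\sqrt{\log n}$. Then $Z_0$ is applied in $O(hn^{1+c'/\log h})=n\,2^{O(\sqrt{\log n})}$ work, which also covers its construction. Apply Proposition 2.1. ∎

## 6. CONCLUSION

Two greedy bases reduce a DD system with $m$ terms to one with $O(m/k)$ unknowns, on a minor of its graph, at the price of $O(k)$ iterations. Reif's main theorem follows by repeating this step. The factor $2^{O(\sqrt{\log n})}$ arises because a constant is lost at each level. An $o(k^2)$-splitting with the other properties of Lemma 3.2 would remove that factor from the cost of the iterations. We do not know an equally short construction of one.

## 7. APPENDIX

Nothing here is needed for the main theorem when the diagonal is positive.

### 7.1. Proof of Theorem 4.2

We use the theorem of Batson, Spielman and Srivastava [23] in the following form. Any sum $\Sigma$ of positive semidefinite rank-one matrices of order $r$ can be reweighted, with only $O(r)$ nonzero weights, to give $\tilde\Sigma$ with $0.95\Sigma\preceq\tilde\Sigma\preceq1.05\Sigma$. As in [19], we apply it to a Schur complement.

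Apply Lemma 3.2 to the given matrix $A$, with a large constant $k$, and put $K=32k^2$. Conditions (a) and (b), with (i), give $A_{UU}\preceq S\preceq KA_{UU}$. By Lemma 2.1, $A_{UU}$ has a $\frac13$-inverse $Y$ that is applied in $O(km)$ work.

For $y\in\mathbb R^R$, let $Hy$ be the extension of $y$ with least $A$-norm. Then $Hy$ is $A$-orthogonal to $\mathbb R^U$. The matrix $\Sigma=H^\top AH$ is the Schur complement on $R$, and is DD because Gaussian elimination preserves diagonal dominance.

Put $P'=(I-YA)^jP$, where $j$ is least with $9^j\ge100K$. The map $I-YA$ fixes $Hy$, and it maps $\mathbb R^U$ into itself, shrinking $A$-norms by a factor of at least 3. Also $Py-Hy\in\mathbb R^U$, and $\|Py-Hy\|_A^2\le K\|Hy\|_A^2$ by (a) and (b). Hence

$$\Sigma\preceq P'^\top AP'\preceq1.01\,\Sigma .$$

If $y$ is the restriction of $x$ to $R$, then $\|P'y\|_A^2\le1.01\|x\|_A^2$. So $z=x-P'y$ lies in $\mathbb R^U$ and satisfies $\|z\|_A^2\le5\|x\|_A^2$. Since $A_{UU}\preceq\frac43Y^{-1}\preceq2A_{UU}$, the pair $(P',\frac43Y^{-1})$ is a $10$-splitting.

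Now sparsify the terms of $\Sigma$. The DD matrix $\tilde\Sigma$ has $O(m/k)$ terms, and any $\frac13$-inverse of it is a $\frac12$-inverse of $P'^\top AP'$. Lemma 2.2 gives

$$W(m)\le O(mk\log k)+\gamma\,W(\gamma m/k)$$

with $\gamma$ an absolute constant. For $k\ge2\gamma^2$, this yields $W(m)=O(m)$. ∎

### 7.2. Diagonal Entries of Both Signs

We extend Corollaries 4.1, 4.3 and 4.4 to every symmetric nonsingular DD matrix. Let $J$ be the diagonal matrix of the signs of the $A_{uu}$. Write $JA=B+\Omega$, with $B$ symmetric and $\Omega$ skew-symmetric.

The matrix $\Omega$ holds the entries on the *mixed* edges, those with $J_{uu}\ne J_{vv}$. The matrix $B$ is DD with positive diagonal, and $G(B)$ is a subgraph of $G(A)$. Each mixed edge contributes

$$|A_{uv}|(x_u^2+x_v^2)=\tfrac12|A_{uv}|\big[(x_u-x_v)^2+(x_u+x_v)^2\big]$$

to $x^\top Bx$. It follows that $|x^\top\Omega y|\le\|x\|_B\|y\|_B$. Thus $By=0$ implies $Ay=0$, so $B$ is positive definite. In the grid case, the displayed identity shows that $B$ satisfies the invariant in the proof of Theorem 4.1. In every case we therefore obtain a $\frac12$-inverse $Z$ of $B$ at the stated cost.

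The matrix $Q=Z^{1/2}JAZ^{1/2}$ satisfies $v^\top Qv\ge\frac12\|v\|^2$ and $\|Q\|\le3$. So $\|I-Q/18\|^2\le35/36$. Starting from zero, the iteration

$$x\leftarrow x+\tfrac1{18}ZJ(b-Ax)$$

therefore reduces the error geometrically in the $Z^{-1}$-norm, which is within a constant factor of the $B$-norm.

Since $\|B\|\le\|A\|$, every vector $v$ satisfies $\|Av\|^2\le4\|A\|\|v\|_B^2$. The initial error satisfies

$$\|A^{-1}b\|_B^2=(A^{-1}b)^\top Jb\le\|A^{-1}\|\|b\|^2 .$$

Hence $O(\pi)$ steps give an $\epsilon$-solution. ∎

## REFERENCES

1. J.H. Reif, Efficient approximate solution of sparse linear systems, *Comput. Math. Appl.* **36** (9), 37–58, (1998).
2. W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, *Math. Ann.* **174**, 265–268, (1967).
3. D.A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* **35**, 835–885, (2014).
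4. I. Koutis and G.L. Miller, A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians, In *Proc. SODA*, (2007).
5. J.A. Kelner, L. Orecchia, A. Sidford and Z.A. Zhu, A simple, combinatorial algorithm for solving SDD systems in nearly-linear time, In *Proc. STOC*, (2013).
6. R. Kyng and S. Sachdeva, Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple, In *Proc. FOCS*, (2016).
7. P.M. Vaidya, Solving linear equations with symmetric diagonally dominant matrices by constructing good preconditioners, Manuscript, presented at the IMA, Minneapolis, (1991).
8. E.G. Boman, D. Chen, B. Hendrickson and S. Toledo, Maximum-weight-basis preconditioners, *Numer. Linear Algebra Appl.* **11**, 695–721, (2004).
9. A. Mądry, Fast approximation algorithms for cut-based problems in undirected graphs, In *Proc. FOCS*, (2010).
10. T. Vaughn, Cut-matching with attenuation: Faster expander decompositions and approximate max flow, arXiv:2611.36753, (2026).
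11. J. Xu, Iterative methods by space decomposition and subspace correction, *SIAM Rev.* **34**, 581–613, (1992).
12. O. Axelsson and P.S. Vassilevski, Algebraic multilevel preconditioning methods I, *Numer. Math.* **56**, 157–177, (1989).
13. A. Joshi, Topics in optimization and sparse linear systems, Ph.D. Thesis, University of Illinois at Urbana-Champaign, (1997).
14. A. Napov and Y. Notay, An algebraic multigrid method with guaranteed convergence rate, *SIAM J. Sci. Comput.* **34**, A1079–A1109, (2012).
15. J. Brannick, Y. Chen, J. Kraus and L. Zikatanov, Algebraic multilevel preconditioners for the graph Laplacian based on matching in graphs, arXiv:1204.4072, (2012).
16. K.D. Gremban, Ph.D. Thesis, Technical Report CMU-CS-96-123, Carnegie Mellon University, (1996).
17. D.R. Karger, P.N. Klein and R.E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees, *J. ACM* **42**, 321–328, (1995).
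18. R.J. Lipton, D.J. Rose and R.E. Tarjan, Generalized nested dissection, *SIAM J. Numer. Anal.* **16**, 346–358, (1979).
19. Y.T. Lee, R. Peng and D.A. Spielman, Sparsified Cholesky solvers for SDD linear systems, arXiv:1506.08204, (2015).
20. J.R. Bunch and J.E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, *Math. Comp.* **28**, 231–236, (1974).
21. D.A. Spielman and N. Srivastava, Graph sparsification by effective resistances, *SIAM J. Comput.* **40**, 1913–1926, (2011).
22. J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12**, 389–434, (2012).
23. J. Batson, D.A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* **41**, 1704–1721, (2012).
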